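# Random Low Rank Posteriors Approximate Full Covariance Gaussian Variational Inference at a Dimension-Free Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian variational posteriors with unrestricted covariance are too large for neural networks. Their usual substitute, a diagonal plus rank $K$ covariance, can need $K$ proportional to the number of weights to come close. We show that this dependence on dimension disappears when the low rank factors are sampled rather than optimized. We construct evidence lower bounds, indexed by $K$, whose optimal values decrease from the exact log evidence and never fall below the best full covariance Gaussian bound. Our main theorem concerns a standard Gaussian prior and any nonnegative loss, convex or not, whose square root is $\sqrt{\beta/2}$-Lipschitz. In every dimension, the optimal rank $K$ and full covariance free energies agree up to relative error $17\sqrt{\beta/(K+1)}$. A rank of order $\beta$ is necessary in the worst case. For ReLU networks with clipped spectral norms, $\beta$ does not depend on the width. The proof also gives a dimension-free de Finetti theorem, which approximates random low rank posteriors by mixtures of full covariance Gaussians with little increase in complexity penalty. For smooth Lipschitz losses, a noisy low rank gradient method tracks the predictions of a full covariance one, over bounded times in general and over all times for convex losses.

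## 1 Introduction

Variational inference (VI) for Bayesian neural networks usually discards posterior correlations, because a covariance matrix over $D$ weights has order $D^2$ entries. Tomczak, Swaroop and Turner [1] showed how to retain some of them cheaply. Extending the local reparametrization trick [2], they train a diagonal plus rank $K$ covariance with $K+2$ forward passes per layer. Their theory, however, is discouraging. For a Gaussian target and an isotropic diagonal, the optimal factors are the leading $K$ eigenvectors of the covariance, so little can be expected when $K\ll D$. They leave the choice of rank to experiment.

This paper asks whether a rank independent of $D$ can reach the full covariance solution, including for non-convex losses. We keep the forward pass of [1], normalize its noise, and make the factors random. The entropy of the distribution of factors then takes over the role of the log determinant. We prove the following for a standard Gaussian prior.

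1. For every nonnegative loss and every rank, the optimal bound is valid and at least as tight as the best full covariance Gaussian bound (Theorem 1).
2. If the square root of the loss is $\sqrt{\beta/2}$-Lipschitz, the two optima nearly coincide once $K\gg\beta$. This threshold is sharp (Theorem 2, the main result).
3. Every random low rank posterior with finite complexity penalty is approximated by a mixture of full covariance Gaussians, at a dimension-free rate that is optimal up to a logarithm (Theorem 3).
4. For smooth Lipschitz losses, the approximation also holds along training, for bounded times or, under convexity, for all times (Theorem 4).

Our benchmark throughout is Gaussian VI. Rank zero in our construction is exact Bayesian inference, and raising the rank moves towards the Gaussian solution. We do not claim an advantage over exact sampling, or that non-convex optima can be found efficiently.

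## 2 Variational inference for neural networks

Let $\theta\in\mathbb R^D$ collect the weights, scaled so that the prior is $p=\mathcal N(0,I)$. Let $\ell(\theta)\ge0$ be the negative log likelihood of the data set, up to an additive constant. The free energy, or negative evidence lower bound, of a distribution $q$ is
$$F(q)=\mathbb E_q\ell+\mathrm{KL}(q\|p).$$
It exceeds the negative log evidence $-\log\mathbb E_pe^{-\ell}$ by the KL divergence from $q$ to the posterior.

**Full covariance posteriors.** Fix any partition of the weights into blocks $\theta_1,\dots,\theta_L$. Let $\mathcal Q$ consist of the nondegenerate Gaussians with independent blocks and unrestricted covariance inside each block, and put
$$F_{\rm full}=\inf_{q\in\mathcal Q}F(q).$$
One block per layer gives the full rank family of [1]. A single block gives all Gaussians. None of our constants depends on the partition.

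**Assumption on the loss.** Our main theorem assumes
$$\big|\sqrt{\ell(\theta)}-\sqrt{\ell(\theta')}\big|\le\sqrt{\beta/2}\,\|\theta-\theta'\|\qquad\text{for all }\theta,\theta'.\tag{1}$$
For differentiable $\ell$ this reads $\|\nabla\ell\|^2\le2\beta\ell$. It holds for every nonnegative loss with a $\beta$-Lipschitz gradient. It also holds for some nonsmooth networks, as Section 5 shows.

We write $W_1,W_2$ for Wasserstein distances and $I(\nu\|g)=\mathbb E_\nu\|\nabla\log(\nu/g)\|^2$ for relative Fisher information. Unmarked matrix norms are Frobenius norms.

## 3 Methods

We define the objective, compare its optimum and its solutions with those of Gaussian VI, and then give an algorithm. Proofs are in Appendix A.

**Forward pass with random factors.** Given $\mu\in\mathbb R^D$ and $V\in\mathbb R^{D\times K}$, draw
$$\theta_l=\mu_l+V_lu_l,\qquad u_1,\dots,u_L\text{ independent and uniform on }S^{K-1}.$$
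We abbreviate this to $\theta=\mu+Vu$. Block $l$ has covariance $V_lV_l^\top/K$. This is the low rank term of [1], with its noise vector rescaled to a fixed length. By linearity, the output of a fully connected or convolutional layer can be sampled exactly, with separate noise for each input, in $K+1$ forward passes.

**Complexity penalty.** Put $n=K+1$. Let $p_K$ be the law under which all entries of $(\mu,V)$ are independent centered Gaussians, with variance $1/n$ in $\mu$ and $K/n$ in $V$. For a distribution $\rho$ of the factors, let $\bar\rho$ be the resulting law of $\theta$. Define
$$F_K(\rho)=\mathbb E_{\bar\rho}\,\ell+\frac1{K+1}\mathrm{KL}(\rho\|p_K),\qquad F_K^*=\inf_\rho F_K(\rho).\tag{2}$$
The data processing inequality would justify a coefficient of one on the divergence. Rotational symmetry permits the much smaller coefficient in (2).

**Theorem 1.** *For every measurable $\ell\ge0$, every $K$ and every $\rho$, we have $F(\bar\rho)\le F_K(\rho)$. Moreover,*
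$$-\log\mathbb E_pe^{-\ell}=F_0^*\le F_1^*\le F_2^*\le\dots\le F_{\rm full}.$$

In particular, the optimal $\bar\rho$ is at least as close to the posterior, in KL divergence, as every member of $\mathcal Q$.

**Selecting the rank.** When $K\ll D$, the matrix $VV^\top/K$ is singular and far from the covariance of any good Gaussian approximation. A limit $K\to\infty$ at fixed $D$ says nothing about this regime. Nevertheless, the two variational problems have nearly the same value.

**Theorem 2.** *(a) If $\ell\ge0$ satisfies (1), then for every dimension, partition and rank,*
$$\Big(1-17\sqrt{\frac{\beta}{K+1}}\Big)F_{\rm full}\;\le\;F_K^*\;\le\;F_{\rm full}.$$

*(b) There is a universal $c>0$ with the following property. For every $K\ge0$ and $\beta>0$, there are a dimension $D$ and a loss $\ell>0$ satisfying (1) such that, for every partition,*
$$F_K^*\le\Big(1-c\min\Big\{1,\frac{\beta}{K+1}\Big\}\Big)F_{\rm full}.$$

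For a relative error $\varepsilon<c$, it therefore suffices that $K+1\ge289\beta/\varepsilon^2$, and in the worst case it is necessary that $K+1\ge c\beta/\varepsilon$.

**Why the dimension does not appear.** We change coordinates from $(\mu,V)$ to $n$ weight vectors $z_j=\mu+V\omega_j$, where $\omega_1,\dots,\omega_n\in S^{K-1}$ form a regular simplex. We call these vectors replicas.

Call a loss *regular* if it is smooth, its gradient grows at most linearly, and it is either nonnegative or Lipschitz. For a regular loss, the Gibbs variational principle shows that (2) is minimized by
$$\pi_n\propto e^{-H}p_K,\qquad H=n\,\mathbb E_u\ell(\mu+Vu).$$
Let $\nu_n$ be the conditional law of $z_1$ given $z_2,\dots,z_n$ under $\pi_n$. It is a random distribution with a positive density on $\mathbb R^D$. The first lemma reduces the problem to these conditional laws.

**Lemma 1.** *For regular $\ell$, we have $F_K^*\ge\frac1{K+1}\sum_{n=1}^{K+1}\mathbb E\,F(\nu_n)$.*

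Call a vector field *block affine* if its $l$th block is an affine function of $\theta_l$ alone. Members of $\mathcal Q$ have block affine scores. Let $\delta(\nu)$ be the $L^2(\nu)$ distance from $\nabla\log\nu$ to the block affine fields. The second lemma is the central estimate.

**Lemma 2.** *For regular $\ell$ and all $n\ge1$,*
$$\mathbb E\,\delta(\nu_n)^2\le\frac{81}{n^2}\,\mathbb E_{\bar\pi_n}\|\nabla\ell\|^2.$$

Its proof bounds an operator that acts on the noise $u$ and treats every coordinate of $\nabla\ell$ separately. This is why $D$ plays no role.

A nearly affine score does not force a distribution to be near one Gaussian, because it gives little control in directions of large variance. It does force the distribution to be near an inexpensive mixture.

**Lemma 3.** *Let $\nu$ have a smooth positive density, finite second moment and finite Fisher information. For each $\eta\in(0,1]$ there is a random $q\in\mathcal Q$, with mixture $\mathbb Eq$, such that*
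$$\mathbb E\,\mathrm{KL}(q\|p)\le(1+\eta)\mathrm{KL}(\nu\|p),\qquad W_2(\nu,\mathbb Eq)\le\frac{4}{\eta}\,\delta(\nu).$$

**What a random low rank posterior represents.** By duality, the same lemmas describe every distribution of factors, whether or not it is optimal.

**Theorem 3.** *Suppose $J=\mathrm{KL}(\rho\|p_K)/n$ is finite, and let $\eta\in(0,1]$. There is a finite mixture $\sum_iw_iq_i$ of members of $\mathcal Q$ such that*
$$\sum_iw_i\mathrm{KL}(q_i\|p)\le(1+\eta)^2J,\qquad W_1\Big(\bar\rho,\sum_iw_iq_i\Big)\le\frac{13}{\eta}\sqrt{\frac{J\log(en)}{n}}.$$
*For fixed $\eta$, the second bound is optimal up to a constant and the factor $\sqrt{\log(en)}$.*

The KL constraint is essential to the statement, since any distribution is close to a mixture of very narrow Gaussians.

Suppose that $\ell\ge0$ is $G$-Lipschitz and $\rho$ is optimal. Then $J\le F_K(\rho)\le F_{\rm full}$, so Theorem 3 gives
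$$\sum_iw_i\big(F(q_i)-F_{\rm full}\big)\le3\eta F_{\rm full}+\frac{13G}{\eta}\sqrt{\frac{F_{\rm full}\log(en)}{n}}.$$
For small $\eta$ and large $n$, the components are therefore nearly optimal full covariance posteriors on average.

**Practical algorithm.** Stochastic Langevin dynamics for $\pi_n$ takes a simple form. Initialize $(\mu,V)\sim p_K$. At each step draw $u$, compute $g=\nabla\ell(\mu+Vu)$, and update each block by
$$\mu_l\leftarrow(1-h)\mu_l-hg_l+\sqrt{2h/n}\;\xi_l,\qquad V_l\leftarrow(1-h)V_l-hKg_lu_l^\top+\sqrt{2hK/n}\;\Xi_l.\tag{3}$$
Here $\xi_l$ and $\Xi_l$ have fresh standard Gaussian entries. No determinant or inverse is needed.

We compare (3) with the full covariance iterates $q_t=\mathcal N(m_t,\Sigma_t)$ defined by $q_0=p$ and
$$m_{t+1}=(1-h)m_t-h\,\mathbb E_{q_t}\nabla\ell,\qquad\Sigma_{t+1}=(I-hA_t)\Sigma_t(I-hA_t)+2hI,\tag{4}$$
where $A_t$ is the block diagonal part of $I+\mathbb E_{q_t}\nabla^2\ell$. This is a first order discretization of the Bures–Wasserstein gradient flow of $F$ [3], restricted to $\mathcal Q$.

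**Theorem 4.** *Let $\ell$ be $C^2$ with $\|\nabla\ell\|\le G$ and $\|\nabla^2\ell\|_{\rm op}\le\beta$. Let $h\le\min\{n^{-2},(1+\beta)^{-1}\}$, let $(\mu,V)$ be the result of $t$ steps of (3), and put $\tau=th$. For every 1-Lipschitz $f$,*
$$\Big(\mathbb E\big[\mathbb E_uf(\mu+Vu)-\mathbb E_{q_t}f\big]^2\Big)^{1/2}\le\frac{C_\tau G+\sqrt{\operatorname{Var}_{q_t}f}}{\sqrt{K+1}},$$
*where $C_\tau=(2\tau+\sqrt\tau)e^{\beta\tau}$. If $\ell$ is convex, one may take $C_\tau=3$ for all $\tau$.*

This guarantee applies to a single stored pair $(\mu,V)$. Predictions need not be averaged over runs.

**Computational cost.** Table 1 compares the three approaches.

| Posterior | Stored parameters | Cost of a forward pass |
|---|---|---|
| full covariance | $O(D^2)$ | $O(D^2B)$ |
| diagonal plus low rank [1] | $(K+2)D$ | $O((K+2)DB)$ |
| random low rank | $(K+1)D$ | $O((K+1)DB)$ |

Table 1: Costs for a fully connected layer with $D$ weights and a batch of $B$ inputs, each with its own noise.

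## 4 Related work

Diagonal plus low rank Gaussians are used in [1, 4, 5], and their approximation error is studied for Gaussian targets in [1, 6, 7]. Low rank approximations of covariance flows appear in [8], and deterministic particle representations of Gaussians in [9]. For full covariance VI, recent complexity bounds [10, 11] assume strong log-concavity and maintain a $D\times D$ matrix.

The idea of interpolating between sampling and VI by running MCMC on variational parameters is due to earlier work, notably Domke [12] and Lange et al. [13]. These are the closest constructions to (2). Ours ties the temperature to the rank, allows singular components, and comes with a dimension-free rate of convergence to Gaussian VI.

In statistical mechanics, $\pi_n$ would be called a vector model with orthogonal symmetry. That such models become Gaussian as the number of components grows is a classical principle, established for lattice pair interactions by Stanley [14] and by Kac and Thompson [15]. Theorem 2 is a quantitative form of this principle for every Hamiltonian satisfying (1), uniform in the size of the system.

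Finite de Finetti theorems under rotational symmetry are due to Diaconis and Freedman [16] and, for matrices, to Diaconis, Eaton and Lauritzen [17]. Their total variation bounds need $n$ large compared with $D$. Theorem 3 uses a weaker metric and an entropy budget, and has no such requirement. Its spirit is close to the mixture decompositions used for mean-field approximation [18, 19]. We know of no earlier dimension-free counterpart of Theorem 2 or 3.

Our proofs use several established devices. Lemma 1 is a cavity argument in the style of [20]. Klartag and Regev [21] exploit the small eigenvalues of spherical averaging operators, as Lemma 2 does for a different operator. Theorem 4 uses the synchronous coupling familiar from propagation of chaos [22].

## 5 Examples

We give analytical examples in place of experiments. The first separates random from optimized factors, and the others verify (1) for networks.

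**Optimized factors need rank proportional to $D$.** Take one block $\theta=(\theta',\theta'')\in\mathbb R^{d}\times\mathbb R^d$ and $\ell=\frac12\|\theta'-\theta''\|^2$, so that $\beta=2$. The posterior is Gaussian, and $F_K^*=F_{\rm full}=\frac d2\log3$ for every $K$.

Let $q$ be any Gaussian with diagonal plus rank $K$ covariance, where $K\le d$. The cross covariance of $\theta'$ and $\theta''$ has rank at most $K$. Let $\Pi$ project onto a $(d-K)$-dimensional subspace of its kernel. The two vectors $\Pi(\theta'\pm\theta'')/\sqrt2$ have equal total variances under $q$. Under the posterior, their total variances are $d-K$ and $(d-K)/3$.

Hence the squared $W_2$ distance from $q$ to the posterior is at least $(d-K)(1-3^{-1/2})^2/2$. Talagrand's inequality gives
$$F(q)\ge\big(1+0.08\,(1-2K/D)\big)F_{\rm full}.$$

**Regression and classification.** Suppose the map from $\theta$ to the network outputs on all $N$ training inputs is $\sqrt\Lambda$-Lipschitz. Suppose also that the loss of each example is nonnegative and has a $b$-Lipschitz gradient in the outputs. Then (1) holds with $\beta=b\Lambda$. One can take $b=\sigma^{-2}$ for regression with Gaussian noise of variance $\sigma^2$, and $b=1/2$ for softmax cross entropy.

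**One hidden layer.** Let $f_\theta(x)=M^{-1/2}\sum_{j\le M}s_j\,\mathrm{ReLU}(w_j\cdot x)$ with fixed signs $s_j$, and let $X$ be the input matrix. The triangle and Cauchy–Schwarz inequalities give $\Lambda\le\|X\|_{\rm op}^2$. For inputs with bounded $\|X\|_{\rm op}$, a constant rank thus achieves any fixed relative error, whatever the width, input dimension and sample size.

**Deep networks.** Consider inputs with $\|x\|\le1$ and $r$ weight matrices, each with at most $M$ rows and columns. Put $x_0=\sqrt M\,x$ and
$$x_l=\mathrm{ReLU}\big(M^{-1/2}\,\mathrm{clip}(W_l)\,x_{l-1}\big),$$
omitting the ReLU in the last layer. Here $\mathrm{clip}$ caps singular values at $3\sqrt M$. Under the prior it alters a given layer with probability at most $e^{-M/2}$.

Clipping is a projection onto a convex set, so it is nonexpansive. Since $\|x_l\|\le3^l\sqrt M$, the output is $3^{r-1}$-Lipschitz in each $W_l$. Hence $\Lambda\le9^{r-1}rN$ at every width.

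## 6 Conclusions

Under assumption (1), the rank at which random low rank inference matches full covariance Gaussian VI is governed by $\beta$ and not by the number of weights. The limitation found in [1] comes from optimizing a single set of factors, and can be removed without increasing the cost of the forward pass.

Several questions remain. The dependence of the rank on accuracy lies between $\varepsilon^{-1}$ and $\varepsilon^{-2}$, and we have not determined it. Our constants and worst-case values of $\beta$ are too large to justify the very small ranks used in practice. For non-convex losses, Theorem 4 deteriorates exponentially with training time. Finally, algorithm (3) does not evaluate the bound (2), which involves the entropy of $\rho$.

## Broader Impact

This work is theoretical. Agreement with Gaussian VI does not imply calibrated predictions, since Gaussian approximations can themselves be poor in wide networks [23].

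## A Appendix: Omitted proofs

### A.1 Replica coordinates

For $K\ge1$, the simplex vertices satisfy $\omega_i\cdot\omega_j=-1/K$ for $i\ne j$, as well as $\sum_j\omega_j=0$ and $\sum_j\omega_j\omega_j^\top=(n/K)I$. The map $(\mu,V)\mapsto Z=[z_1,\dots,z_n]$ is a linear bijection. Computing covariances shows that it sends $p_K$ to $p^{\otimes n}$. We have
$$\mu_l+V_lu_l=Z_la^l,\qquad a^l_j=\frac{1+K\,\omega_j\cdot u_l}{n}.\tag{5}$$
We write $Za$ for the vector with these blocks. For $K=0$, take $Z=\mu$ and $a^l=1$.

Each $a^l$ is uniform on the sphere $\{a\in\mathbb R^n:\|a\|=1,\ \mathbf 1^\top a=1\}$, which contains the coordinate vectors. It has mean $\mathbf 1/n$ and second moment matrix $I/n$. In particular,
$$\mathbb E_a\|Za\|^2=\|Z\|^2/n.\tag{6}$$

For independent $a,a'$ on this sphere, let $\gamma_k=\mathbb E(a\cdot a')^k=\mathbb Ea_1^k$. From (5),
$$\gamma_1=\gamma_2=\frac1n,\qquad\gamma_3=\frac{1+3K}{n^3},\qquad\gamma_4=\frac{1+6K+3K^3/(K+2)}{n^4}.$$
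Since $|a_1|\le1$, it follows that
$$|\gamma_k|\le1/n\quad(k\ge1),\qquad|\gamma_k|\le3/n^2\quad(k\ge3),\qquad\gamma_3\ge1/n^2.\tag{7}$$

Rotating $V_l$ on the right corresponds to multiplying $Z_l$ on the right by an orthogonal matrix that fixes $\mathbf 1$. Call a law *invariant* if it is preserved by these maps, applied separately to each block. An invariant $\rho$ is exchangeable. Since the group acts transitively on the sphere, $Za\sim\bar\rho$ for every fixed $a$, and in particular $z_j\sim\bar\rho$. The law $\pi_n$ is invariant, and so is $q^{\otimes n}$ for every $q\in\mathcal Q$.

Finally, let $Z\sim q^{\otimes n}$ with $q\in\mathcal Q$. Expand $f\in L^2(q)$ as $\sum_kf_k$, according to its Hermite degrees $k=(k_1,\dots,k_L)$ in the blocks. Mehler's formula gives
$$\mathbb E_Z\big[f(Za)f(Za')\big]=\sum_k\|f_k\|_{L^2(q)}^2\prod_l(a^l\cdot a'^l)^{k_l}.\tag{8}$$

### A.2 Proofs of Theorem 1 and Lemma 1

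*Proof of Theorem 1.* Averaging $\rho$ over the rotations leaves $\bar\rho$ unchanged. By convexity it does not increase $\mathrm{KL}(\rho\|p^{\otimes n})$. So we may assume that $\rho$ is invariant.

The chain rule gives $\mathrm{KL}(\rho\|p^{\otimes n})=\sum_{j\le n}d_j$, where
$$d_j=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(z_j\mid z_1,\dots,z_{j-1})\,\|\,p\big).$$
Exchangeability and convexity give $\mathrm{KL}(\bar\rho\|p)=d_1\le\dots\le d_n$. This proves $F(\bar\rho)\le F_K(\rho)$.

The law $\rho'$ of the first $n-1$ replicas is invariant and has the same one-replica marginal. Hence $F_{K-1}(\rho')\le F_K(\rho)$, which proves monotonicity. For $q\in\mathcal Q$ we have $F_K(q^{\otimes n})=F(q)$, so $F_K^*\le F_{\rm full}$. The value of $F_0^*$ is the Gibbs variational principle. ∎

*Proof of Lemma 1.* For $n\ge2$, let $\rho'$ be the law of $z_2,\dots,z_n$ under $\pi_n$. It is invariant, with one-replica marginal $\bar\pi_n$. By the chain rule,
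$$nF_{n-1}^*=n\,\mathbb E_{\bar\pi_n}\ell+\mathrm{KL}(\rho'\|p^{\otimes(n-1)})+\mathbb E\,\mathrm{KL}(\nu_n\|p)\ge(n-1)F_{n-2}^*+\mathbb EF(\nu_n).$$
Also $F_0^*=F(\nu_1)$. Summing over $n$ proves the lemma. ∎

### A.3 Proof of Lemma 2

We use two classical facts about $S^{K-1}$ [24]. Let $P_k$ be its Gegenbauer polynomial of degree $k$, normalized by $P_k(1)=1$.

- **Funk–Hecke formula.** The average of a degree $k$ spherical harmonic $Y$ over $\{u:u\cdot w=s\}$ is $P_k(s)Y(w)$.
- **Laplace's formula.** $P_k(s)=\mathbb E\zeta^k$, where $\zeta=s+i\sqrt{1-s^2}\,\xi$ and $\xi$ is one coordinate of a uniform point on $S^{K-2}$.

**The conditional score.** For fixed $Z$, consider $\Gamma_l(u)=\nabla_l\ell(\mu+Vu)$ as a function on $(S^{K-1})^L$. Define
$$(\mathsf S_l\Gamma)(w)=\mathbb E_u\big[(1+Kw_l\cdot u_l)\,\Gamma(u)\big].$$
This is the orthogonal projection onto harmonics of degree at most one in $u_l$ and degree zero in all other blocks. Put $\boldsymbol\omega=(\omega_1,\dots,\omega_1)$. Differentiating $H=n\mathbb E_a\ell(Za)$ in $z_1$ and using (5), we get
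$$\nabla_l\log\nu_n(z_1)=-z_{1,l}-(\mathsf S_l\Gamma_l)(\boldsymbol\omega).\tag{9}$$

Let $\mathsf R$ be an operator that commutes with rotations of each sphere. Invariance of $\pi_n$ lets us replace the evaluation point $\boldsymbol\omega$ by a uniform one. Therefore
$$\mathbb E\|(\mathsf R\Gamma_l)(\boldsymbol\omega)\|^2=\mathbb E\|\mathsf R\Gamma_l\|_{L^2}^2\le\|\mathsf R\|_{L^2\to L^2}^2\;\mathbb E_{\bar\pi_n}\|\nabla_l\ell\|^2.\tag{10}$$
For $n\le9$, approximate the score by $-z_1$ and take $\mathsf R=\mathsf S_l$, which is the identity when $K=0$. Since $81/n^2\ge1$, this proves the lemma in that range. From now on $K\ge9$.

**An affine approximation.** For $s\in(-1,1)^L$, let $(\mathsf M_s\Gamma)(w)$ be the average of $\Gamma$ over $\{u:u_j\cdot w_j=s_j\text{ for all }j\}$. Put $s_0=-1/K$ and
$$\mathsf T_l=\big[\mathsf M_s+(1-s_0)\,\partial_{s_l}\mathsf M_s\big]_{s=(s_0,\dots,s_0)}.$$

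To evaluate this at $\boldsymbol\omega$, write $u_j=s_j\omega_1+\sqrt{1-s_j^2}\,v_j$, where $v_j$ is a uniform unit vector orthogonal to $\omega_1$. At $s_j=s_0$, equation (5) gives $a_1^j=0$. The evaluation point $Za$ therefore does not involve $z_1$.

The derivative in $s_l$ is an average of $\nabla^2_{ll}\ell(Za)\,Z_l\,\partial_{s_l}a^l$, and $\partial_{s_l}a^l$ does not depend on $Z$. Hence, given $z_2,\dots,z_n$, the vector $(\mathsf T_l\Gamma_l)(\boldsymbol\omega)$ is an affine function of $z_{1,l}$ alone. By (9) and (10), summed over $l$, it suffices to prove
$$\|\mathsf S_l-\mathsf T_l\|_{L^2\to L^2}\le9/n.$$

**The operator norm.** The functions $\Gamma_l$ are smooth, so their harmonic expansions may be differentiated termwise. On harmonics of degrees $(k_1,\dots,k_L)$, the operator $\mathsf T_l$ multiplies by
$$c_{k_l}\prod_{j\ne l}P_{k_j}(s_0),\qquad c_k=P_k(s_0)+(1-s_0)P_k'(s_0).$$
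Since $c_0=c_1=1$, it agrees with $\mathsf S_l$ on the range of $\mathsf S_l$. It remains to show that $|P_k(s_0)|\le9/n$ for $k\ge1$ and $|c_k|\le9/n$ for $k\ge2$.

We have $|P_1(s_0)|=1/K$. For $k\ge2$, Laplace's formula gives
$$|P_k(s_0)|\le\mathbb E|\zeta|^2=\frac{K+2}{K^2}.$$
Both are at most $9/n$. From $P_2(s)=(Ks^2-1)/(K-1)$ we get
$$|c_2|=\frac1K+\frac{2(K+1)}{K(K-1)}\le\frac4n.$$

Now let $k\ge3$. For $y\in[0,1)$ we have $y^{k-3}(1-y^2)\le2/(k-1)$, so $ky^{k-1}\le3y^2/(1-y^2)$. Also,
$$|\partial_s\zeta|\le(1-s^2)^{-1/2},\qquad1-|\zeta|^2=(1-s^2)(1-\xi^2).$$
Since $\xi^2\sim\mathrm{Beta}(\frac12,\frac{K-2}2)$, we have $\mathbb E(1-\xi^2)^{-1}=(K-3)/(K-4)$. Differentiating Laplace's formula now gives
$$|c_k|\le\frac{K+2}{K^2}+3\sqrt{\frac{K+1}{K-1}}\left(\frac1{K-4}+\frac{K-3}{(K-4)(K^2-1)}\right).$$
After multiplication by $K+1$, every term decreases in $K$, and the total at $K=9$ is below $8.6$. ∎

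### A.4 Proof of Lemma 3

We use two standard facts about a Gaussian $g$ [25, 26].

- If its covariance is at most $\sigma^2I$, then $W_2(\nu,g)^2\le2\sigma^2\mathrm{KL}(\nu\|g)\le\sigma^4I(\nu\|g)$.
- Let $Q_t$ be the semigroup of $dX=\nabla\log g(X)\,dt+\sqrt2\,dB$. The curve $\nu Q_t$ has $W_2$ speed at most $\sqrt{I(\nu Q_t\|g)}$, and this quantity is nonincreasing. Hence $W_2(\nu,\nu Q_t)\le t\sqrt{I(\nu\|g)}$.

Let $m$ be the mean of $\nu$, let $C$ be the block diagonal part of its covariance, and put $g=\mathcal N(m,C)$. Integration by parts gives
$$\mathbb E_\nu\nabla\log\nu=0,\qquad\mathbb E_\nu\big[\nabla_l\log\nu\;(\theta_l-m_l)^\top\big]=-I.$$
So $\nabla\log g$ is the projection of $\nabla\log\nu$ onto the block affine fields, and $\delta(\nu)^2=I(\nu\|g)$. Since $\log(g/p)$ has the same mean under $\nu$ and $g$, we also have $\mathrm{KL}(g\|p)\le\mathrm{KL}(\nu\|p)$.

Rotate within blocks so that $C=\mathrm{diag}(\lambda_1,\dots,\lambda_D)$. Let $S=\{j:\lambda_j>3\}$, let $T$ be its complement, and put $t=2/\eta$. Draw $x\sim\nu$. Let $q$ have independent coordinates, with law $\mathcal N(m_j,\lambda_j)$ for $j\in T$ and
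$$\mathcal N\Big(m_j+e^{-t/\lambda_j}(x_j-m_j),\;\lambda_j\big(1-e^{-2t/\lambda_j}\big)\Big)\qquad\text{for }j\in S.$$
In the original coordinates, $q$ belongs to $\mathcal Q$.

**The KL bound.** Each coordinate has the same second moment under $\mathbb Eq$ as under $g$. Using $-\log(1-e^{-y})\le1/y$, we obtain
$$\mathbb E\,\mathrm{KL}(q\|p)-\mathrm{KL}(g\|p)=-\frac12\sum_{j\in S}\log\big(1-e^{-2t/\lambda_j}\big)\le\frac1{4t}\sum_{j\in S}\lambda_j.$$
For $\lambda\ge3$ we have $\frac12(\lambda-1-\log\lambda)\ge\lambda/7$. Hence $\sum_{j\in S}\lambda_j\le7\,\mathrm{KL}(g\|p)$, and the excess is at most $\eta\,\mathrm{KL}(g\|p)$.

**The transport bound.** Split $I(\nu\|g)=\delta_S^2+\delta_T^2$ according to the coordinates of the gradient. Apply the first fact to the conditional law of $\theta_T$ given $\theta_S$. This gives $W_2(\nu,\nu_S\otimes g_T)\le3\delta_T$.

The marginal score is a conditional expectation of the joint score, so $I(\nu_S\|g_S)\le\delta_S^2$. By construction $\mathbb Eq=(\nu_SQ_t)\otimes g_T$, where $Q_t$ is the semigroup for $g_S$. The second fact gives
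$$W_2(\nu,\mathbb Eq)\le3\delta_T+t\delta_S\le\sqrt{9+t^2}\;\delta(\nu)\le4\delta(\nu)/\eta.\qquad∎$$

### A.5 Proof of Theorem 2

**Part (a).** The upper bound is Theorem 1. For the lower bound we may assume that $\ell$ is regular. Indeed, mollifying $\sqrt\ell$ preserves (1) and changes $\sqrt\ell$ by an arbitrarily small amount in supremum norm. The quantities $\sqrt{F_K^*}$ and $\sqrt{F_{\rm full}}$ change by at most that amount.

Fix $n\ge1$ and $\eta\in(0,1]$. Apply Lemma 3 to a realization of $\nu_n$. Every component of the resulting mixture has free energy at least $F_{\rm full}$. Averaging over components and using (1),
$$F_{\rm full}\le\Big(\sqrt{\mathbb E_{\nu_n}\ell}+\sqrt{\beta/2}\;\frac{4\delta(\nu_n)}{\eta}\Big)^2+(1+\eta)\mathrm{KL}(\nu_n\|p).$$
Lemma 2 and (1) give $\mathbb E\delta(\nu_n)^2\le162\,\beta\,\mathbb E_{\bar\pi_n}\ell/n^2$. Taking expectations and applying Minkowski's inequality,
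$$F_{\rm full}\le\Big(1+\frac{36\beta}{\eta n}\Big)^2\mathbb E_{\bar\pi_n}\ell+(1+\eta)\,\mathbb E\,\mathrm{KL}(\nu_n\|p).$$

If $72\beta\le n$, choose $\eta=\sqrt{72\beta/n}$. The right side is then at most $(1+\eta/2)^2\,\mathbb EF(\nu_n)$. Since $(1+\eta/2)^{-2}\ge1-\eta$,
$$\mathbb EF(\nu_n)\ge\big(1-\sqrt{72\beta/n}\big)F_{\rm full}.$$
If $72\beta>n$, the same inequality holds because $F\ge0$. Now apply Lemma 1, using $\sum_{n\le K+1}n^{-1/2}\le2\sqrt{K+1}$ and $2\sqrt{72}<17$.

**Part (b).** Let $n=K+1$ and
$$\phi(x)=\frac{2\sin x-e^{3/2}\sin2x}{20}.$$
This function is odd, and $|\phi|,|\phi'|,|\phi''|\le1$. For a standard Gaussian $\xi$, we have $\mathbb E\phi'(\xi)=0$ and $\mathbb E\phi'''(\xi)\ne0$. Its Hermite expansion therefore starts with a nonzero cubic term $\phi_3$.

*Gaussians pay linearly to shift the mean of $\phi$.* Taylor expansion about $\xi$ gives
$$\mathbb E\phi(m+\sigma\xi)\le\tfrac12\big(m^2+(\sigma-1)^2\big)\le\mathrm{KL}\big(\mathcal N(m,\sigma^2)\,\|\,\mathcal N(0,1)\big).$$
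KL divergence to a product measure is superadditive over coordinates. So every Gaussian $q$ on $\mathbb R^D$ satisfies
$$\sum_j\mathbb E_q\phi(\theta_j)\le\mathrm{KL}(q\|p),\tag{11}$$
where $j$ ranges over individual weights.

*Random factors pay quadratically.* For $y\sim\mathcal N(0,I_n)$, put $\psi(y)=\mathbb E_a\phi(y\cdot a)$. Let $\psi_3$ be its cubic Hermite component. By (7) and (8),
$$\|\psi\|_2\le\sqrt3/n,\qquad\|\psi_3\|_2\ge\|\phi_3\|_2/n.$$
Hölder's inequality and Gaussian hypercontractivity, in the form $\|\psi_3\|_4\le3^{3/2}\|\psi_3\|_2$, give
$$\|\psi_3\|_2^2\le\|\psi\|_{4/3}\|\psi_3\|_4\le\sqrt{27\,\|\psi\|_1\|\psi\|_2}\;\|\psi_3\|_2.$$
Hence $\|\psi\|_1\ge c_1/n$ for a universal $c_1\in(0,1]$.

For $\epsilon\in(0,1)$, let $\rho_\epsilon$ give $Z$ independent rows, each with density $1+\epsilon\,\mathrm{sgn}\,\psi$ relative to $\mathcal N(0,I_n)$. This is a density because $\psi$ is odd. Each row law is invariant. So for every partition, the weights are independent under $\bar\rho_\epsilon$, and
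$$\mathbb E_{\bar\rho_\epsilon}\phi(\theta_j)=\epsilon\|\psi\|_1\ge c_1\epsilon/n,\qquad\mathrm{KL}(\rho_\epsilon\|p^{\otimes n})\le\epsilon^2D.\tag{12}$$
The last inequality bounds the KL divergence of each row by its $\chi^2$ divergence.

*The loss.* Take $\epsilon=c_1/2$, $\Delta=c_1\epsilon D/n$ and $b=D/(2\beta)$, and define
$$\ell(\theta)=b+\Big(\Delta-\sum_j\phi(\theta_j)\Big)_+.$$
This loss is $\sqrt D$-Lipschitz and at least $b$, so it satisfies (1). By (11), $F_{\rm full}\ge b+\Delta$.

Under $\bar\rho_\epsilon$, the sum $\sum_j\phi(\theta_j)$ has mean at least $\Delta$ and variance at most $D$. For large $D$, (12) therefore gives
$$F_K^*\le b+\sqrt D+\Delta/2\le b+3\Delta/4.$$
The relative gap is at least
$$\frac{\Delta}{4(b+\Delta)}=\frac{c_1^2\beta}{4(n+c_1^2\beta)}\ge\frac{c_1^2}{8}\min\{1,\beta/n\}.\qquad∎$$

### A.6 Proof of Theorem 3

If $J=0$, take the single component $p$. Otherwise fix $G>0$ and put $\alpha=\log(en)/n$.

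Let $f$ be any smooth $G$-Lipschitz function, and use it as the loss. Lemmas 2 and 3 give, for every $j\ge1$,
$$\inf_{q\in\mathcal Q}\Big[\mathbb E_qf+\frac{\mathrm{KL}(q\|p)}{1+\eta}\Big]\le\mathbb EF(\nu_j)+\frac{36G^2}{\eta j}.$$
Average over $j\le n$, and apply Lemma 1 and $F_K^*\le F_K(\rho)$. This yields
$$\inf_{q\in\mathcal Q}\Big[\mathbb E_qf-\mathbb E_{\bar\rho}f+\frac{\mathrm{KL}(q\|p)}{1+\eta}\Big]\le J+\frac{36G^2\alpha}{\eta}.\tag{13}$$
By uniform approximation, (13) holds for all $G$-Lipschitz $f$.

The $G$-Lipschitz functions with $f(0)=0$ form a convex set, compact under locally uniform convergence. Average the bracket in (13) over a finitely supported distribution $w$ on $\mathcal Q$. The result is affine in both $w$ and $f$. It is continuous in $f$ by dominated convergence, because $\mathrm{KL}(\bar\rho\|p)\le J$ implies that $\bar\rho$ has a finite first moment.

Under these conditions the minimax theorem [27] exchanges the infimum over $w$ with the maximum over $f$. By Kantorovich–Rubinstein duality, some finite mixture then satisfies
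$$G\,W_1\Big(\bar\rho,\sum_iw_iq_i\Big)+\frac{\sum_iw_i\mathrm{KL}(q_i\|p)}{1+\eta}\le J+\frac{37G^2\alpha}{\eta}.$$
Choose $G^2=\eta^2J/(37\alpha)$, so that the right side equals $(1+\eta)J$. Both terms on the left are nonnegative, and $2\sqrt{37}<13$. This gives both bounds.

For optimality, take $\rho=\rho_\epsilon$ from Section A.5 with $\epsilon=c_1/8$, so that $J\le\epsilon^2D/n$. Any mixture satisfying the first bound has average KL divergence at most $4J$. Test against the $\sqrt D$-Lipschitz function $\sum_j\phi(\theta_j)$. By (11) and (12),
$$W_1\ge\frac{(c_1\epsilon-4\epsilon^2)\sqrt D}{n}\ge\frac{c_1}{2}\sqrt{J/n}.\qquad∎$$

### A.7 Proof of Theorem 4

In replica coordinates, with $t$ now indexing time, update (3) reads
$$Z_{t+1}=(1-h)Z_t-h\widehat\nabla H(Z_t)+\sqrt{2h}\,\Xi_t.$$
Here $\Xi_t$ is a standard Gaussian matrix, and block $l$ of $\widehat\nabla H(Z)$ is $n\nabla_l\ell(Za)(a^l)^\top$. This estimator is unbiased for $\nabla H$ and has norm at most $nG$.

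By (6), $\|\nabla^2H\|_{\rm op}\le\beta$. Moreover, $H$ is convex whenever $\ell$ is. So the map $Z\mapsto(1-h)Z-h\nabla H(Z)$ is $r$-Lipschitz, with $r=1+h\beta$ in general and $r=1-h$ in the convex case.

**Ideal replicas.** Let $b_t$ be the $L^2(q_t)$ projection of $\nabla\ell$ onto the block affine fields. Gaussian integration by parts gives
$$b_t(\theta)=\mathbb E_{q_t}\nabla\ell+(A_t-I)(\theta-m_t).$$
Starting from $Z'_0=Z_0$ and using the same Gaussian noise, define
$$Z'_{t+1}=(1-h)Z'_t-h\,b_t(Z'_t)+\sqrt{2h}\,\Xi_t,$$
with $b_t$ applied to each column. By (4) and induction, $Z'_t\sim q_t^{\otimes n}$.

**The drift error.** Put $R=\nabla\ell-b_t$, so that $\mathbb E_{q_t}\|R\|^2\le G^2$. The first two moments of $a^l$ show that block $l$ of $\nabla H(Z'_t)-b_t(Z'_t)$ equals $n\,\mathbb E_a[R_l(Z'_ta)(a^l)^\top]$. By (8), its expected squared norm is
$$n^2\sum_k\|R_{l,k}\|_{L^2(q_t)}^2\;\gamma_{k_l+1}\prod_{j\ne l}\gamma_{k_j}.$$
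A nonzero component $R_{l,k}$ has either $k_l\ge2$, or $k_j\ge1$ for some $j\ne l$. In both cases (7) bounds the product of moments by $3/n^2$. Summing over $l$,
$$\mathbb E\|\nabla H(Z'_t)-b_t(Z'_t)\|^2\le3G^2.$$

**Accumulating the errors.** Let $e_t^2=\mathbb E\|Z_t-Z'_t\|^2$. The gradient noise is conditionally centered, so
$$e_{t+1}^2\le\big(re_t+\sqrt3\,hG\big)^2+h^2n^2G^2.$$
Induction with the triangle inequality, together with $hn^2\le1$, gives
$$e_t\le\sqrt3\,G\,h\sum_{s<t}r^s+G\Big(h\sum_{s<t}r^{2s}\Big)^{1/2}\le C_\tau G.$$

By (6), the function $\hat f(Z)=\mathbb E_af(Za)$ is $n^{-1/2}$-Lipschitz. By (7) and (8), $\hat f(Z'_t)$ has mean $\mathbb E_{q_t}f$ and variance at most $\operatorname{Var}_{q_t}f/n$. The triangle inequality in $L^2$ completes the proof. ∎
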